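# A Short Proof of the On-line Bounds for Depth Two Neural Networks with Constant Fan-in at the Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the on-line learning theorem of Auer, Kwek, Maass and Warmuth for depth two networks whose hidden nodes are threshold gates of constant fan-in. One algorithm and one inequality serve for the logistic, linear and threshold output nodes. The prediction is determined by a ratio of two integrals. The loss is bounded by telescoping the denominator, and the integrals are computed from the jumps of their integrands. No partition of the weight space is constructed.

We obtain the original constants and run times, with one exception. For a threshold output node, the additive term of our bound exceeds the original one when the negative output weights have total magnitude above 3. We show that the original proof is invalid for signed weights, and that the original statement for them contradicts a published hardness assumption.

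## 1 Introduction

This paper concerns networks with $N$ inputs, any number of hidden threshold gates of constant fan-in $d$, and an output node with transfer function $\phi$. In trial $t$ a learner sees a pattern $\mathbf x_t\in\mathbf Z_P^N$, where $\mathbf Z_P=\{-P,\dots,P\}$. It predicts $\hat y_t$, is told $y_t$, and pays $L(y_t,\hat y_t)$. The loss function goes with the transfer function:

- the entropic loss $y\ln\frac y{\hat y}+(1-y)\ln\frac{1-y}{1-\hat y}$ with the logistic function $\phi(z)=1/(1+e^{-z})$;
- the square loss $(y-\hat y)^2$ with the identity;
- the discrete loss $[y\ne\hat y]$ with the threshold function $\phi(z)=[z\ge1]$.

Here $[\cdot]$ is the indicator of a condition.

The main theorem of Auer, Kwek, Maass and Warmuth [AKMW96, Theorem 2] compares the learner's total loss with that of the best network. Its additive term is logarithmic in $N$ and $P$, and its run time does not depend on $P$. The run time is the source of the difficulty, since it forbids keeping one weight for each possible hidden node.

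The original proof groups the hidden nodes into polyhedral blocks, which are split as patterns arrive. It imports three loss bounds for single neurons, and corrects their relative entropy potentials by a second potential that pays for the splitting. It also imports a bound on integer weights [MT92], an incremental construction of hyperplane arrangements [Ede87], and a volume algorithm attributed to a private communication.

We instead analyze a single number, the expected weight of a random hidden node. The distribution of this node is fixed, so nothing is ever split. We need only two facts about it: every gate has non-negligible probability, and expectations can be computed quickly. Both are proved below from elementary geometry, and the proof quotes no result from learning theory or computational geometry.

### 1.1 Related results

We know of no other proof of the theorem. The idea of weighting hidden nodes by volume is due to [AKMW96], which builds on the virtual weights of [MW95]. Our algorithm, like theirs, is a form of exponentiated gradient [KW97, HKW96]. We view it as exponential weights on linearized losses (see [HEK18]) with a continuous prior (as in [Cov91]).

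The telescoping argument is that of [LW94, FS97]. The estimates for the three losses are adapted from [HKW96, KW97, Lit88], and the removal of negative weights by complementation is from [Lit88]. Lemma 3 combines the classical use of Cramer's rule for threshold gates [MTT61] with a simplex bound familiar from the ellipsoid method [GLS88]. Lemma 4 is Lasserre's volume recursion [Las83], applied to a whole piecewise constant function at once.

The batch results of [AKMW96] need none of the block machinery, and we do not treat them.

### 1.2 Organization of the paper

Section 2 introduces the random hidden node. Section 3 states and proves the theorem. Section 4, which the proof does not use, explains why the threshold case has to be amended.

## 2 The hidden nodes

Let $1\le d\le N$ and $P\ge1$. A *gate* is a function on $\mathbf Z_P^N$ of the form
$$h_{I,\mathbf c}(\mathbf x)=[\,\mathbf c\cdot(1,\mathbf x_I)\ge0\,],$$
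where $I$ is a set of $d$ coordinates and $\mathbf c\in\mathbf R^{d+1}$. The domain is finite, so a slight increase of the bias makes every $\mathbf c\cdot(1,\mathbf x_I)$ non-zero without changing the gate. Negating $\mathbf c$ then shows that the complement of a gate is a gate. The constants 0 and 1 are also gates.

The *random gate* $h$ is obtained by choosing $I$ uniformly and, independently, $\mathbf c$ uniformly from $[-1,1]^{d+1}$. We write $\mathbf E$ for expectation over $h$.

Suppose the output node of a network receives $z^*=\sum_j u_jg_j$, where the $g_j$ are gates. Call $u^-=\sum_{u_j<0}|u_j|$ the *negative weight* of the network. If $\|\mathbf u\|_1\le U$ and $u^-\le V$, then
$$z^*+V=\sum_{u_j>0}u_jg_j+\sum_{u_j<0}|u_j|(1-g_j)+(V-u^-)\cdot1 .$$
The coefficients are non-negative and sum to at most $U+V$. Giving the remainder to the gate 0, we see that
$$\frac{z^*+V}{U+V}\ \text{ is a convex combination of gates.}\tag{1}$$

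## 3 An algorithm for the on-line model

Arithmetic operations, comparisons and exponentials of real numbers count as one step each. Constants in run times depend only on $d$.

### 3.1 Results

**Definition 1** *Fix $U>0$ and a sequence of examples. Let $L_A$ be the total loss of algorithm $A$. Let $L_{\rm opt}$ be the least total loss of a network $\phi(\sum_ju_jg_j)$ with gates $g_j$ and $\|\mathbf u\|_1\le U$.*

*For the threshold function we also fix $0<\delta\le1$ and $0\le V\le U$. We then admit only networks of negative weight at most $V$ that satisfy $|\mathbf u\cdot\mathbf b-1|\ge\delta$ for all binary vectors $\mathbf b$. The choice $V=U$ allows arbitrary signs.*

**Theorem 2** *There are on-line algorithms with the following guarantees on every sequence of examples with $\mathbf x_t\in\mathbf Z_P^N$ and $y_t$ in the range of $\phi$.*

*(a) For the logistic function and the entropic loss,*
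$$L_A\le\tfrac43L_{\rm opt}+3d^2U^2\ln(16dNP).$$

*(b) For the identity and the square loss,*
$$L_A\le\tfrac32L_{\rm opt}+12d^2U^2\ln(16dNP).$$

*(c) For the threshold function and the discrete loss, with $U\ge\delta/4$,*
$$L_A\le\frac{4U}{\delta}L_{\rm opt}+\frac{16(1+V)\,d^2U}{\delta^2}\ln(16dNP).$$

*Trial $t$ takes $O\big(\binom Ndt^{d+1}\big)$ steps in (a) and (b). In (c) it takes $O\big(\binom Nd(m_t+1)^{d+1}\big)$ steps, where $m_t$ is the number of mistakes so far.*

Parts (a) and (b) are exactly those of [AKMW96]. Part (c) is stated there with 64 in place of $16(1+V)$ and with arbitrary signs. We recover that bound for $V\le3$, in particular for non-negative output weights, and return to the general case in Section 4.

The condition $U\ge\delta/4$ is absent from [AKMW96] but is necessary. Without it the coefficient of $L_{\rm opt}$ is below 1, and an adversary who contradicts every prediction violates the bound.

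### 3.2 The algorithm

Figure 1 gives the algorithm for all three parts. It stores only the past patterns and residuals.

> **Parameters:** In (a), $V=U$ and $\eta=2/U$. In (b), $V=U$ and $\eta=2/(3U)$. In (c), $\eta=\delta/(2+2V)$. In all cases $R=U+V$.
>
> **Prediction:** In trial $t$ let
> $$w_t(h)=\exp\Big(\eta\sum_{s<t}r_s\,h(\mathbf x_s)\Big),\qquad p_t=\frac{\mathbf E\big(w_t(h)\,h(\mathbf x_t)\big)}{\mathbf E\,w_t(h)}.$$
> Set $z_t=Rp_t-V$ and predict $\hat y_t=\phi(z_t)$.
>
> **Update:** Let $r_t=y_t-\hat y_t$. If $r_t\ne0$, store $(\mathbf x_t,r_t)$.

Figure 1: Algorithm $A$.

### 3.3 Analysis of algorithm $A$

Put $K=2d^2\ln(16dNP)$.

**Lemma 3** *Every gate $g$ satisfies $\Pr(h=g)\ge e^{-K}$.*

**Proof.** Write $g=h_{I,\mathbf c^*}$ with $\sigma_{\mathbf z}=\operatorname{sgn}(\mathbf c^*\cdot(1,\mathbf z))\neq0$ for all $\mathbf z\in\mathbf Z_P^d$. The cone
$$\Gamma=\{\mathbf c:\ \sigma_{\mathbf z}\,\mathbf c\cdot(1,\mathbf z)\ge0\text{ for all }\mathbf z\in\mathbf Z_P^d\}$$
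has $\mathbf c^*$ as an interior point, and all its interior points represent $g$. It contains no line, because the vectors $(1,\mathbf z)$ span $\mathbf R^{d+1}$. Hence it has $d+1$ linearly independent extreme rays.

Each extreme ray is orthogonal to $d$ independent vectors $(1,\mathbf z)$. By Cramer's rule it contains a non-zero integer vector with entries of absolute value at most $D=(dP)^d$. Call these vectors $\mathbf v_0,\dots,\mathbf v_d$. Their determinant is a non-zero integer, so the simplex with vertices $\mathbf 0,\mathbf v_0/D,\dots,\mathbf v_d/D$ has volume at least $1/((d+1)!\,D^{d+1})$. This simplex lies in $\Gamma\cap[-1,1]^{d+1}$. Using $2(d+1)\le4^d$ we get
$$\frac1{\Pr(h=g)}\le\binom Nd(d+1)!\,(2D)^{d+1}\le N^d(4dP)^{d(d+1)}\le e^K.\qquad\square$$

Consider $T$ trials and let $W_t=\mathbf E\,w_t(h)$. Then $W_1=1$, and $W_{t+1}/W_t=1-p_t+p_te^{\eta r_t}$ because $h$ is binary. By Lemma 3, every gate $g$ satisfies
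$$\ln W_{T+1}\ge-K+\eta\sum_tr_t\,g(\mathbf x_t).$$
Average this over the convex combination (1) that belongs to an optimal network, and write $z_t^*=z^*(\mathbf x_t)$. The result is
$$\frac\eta R\sum_tr_t(z_t^*+V)\ \le\ K+\sum_t\ln\big(1-p_t+p_te^{\eta r_t}\big).\tag{2}$$
All three loss bounds will follow from (2). The run time comes from the next lemma.

**Lemma 4** *Fix $n\geq0$. Let $f(\mathbf c)=F(\operatorname{sgn}\ell_1(\mathbf c),\dots,\operatorname{sgn}\ell_t(\mathbf c))$ have bounded support, where the $\ell_s$ are given affine functions on $\mathbf R^n$ and $F:\{-1,0,1\}^t\to\mathbf R$ can be evaluated in $O(t)$ steps. Then $\int f$ can be computed in $O(t^{n+1})$ steps. If $n\ge2$ and all but $O(1)$ of the $\ell_s$ vanish at the origin, then $O(t^n)$ steps suffice.*

**Proof.** We use induction on $n$. For $n=0$ the integral is one value of $F$.

For $n\ge1$, list in $O(t^2)$ steps the distinct hyperplanes among the zero sets of the $\ell_s$. Write each as $H=\{\mathbf c:\mathbf a_H\cdot\mathbf c=b_H\}$ with one coordinate of $\mathbf a_H$ equal to 1, and identify $H$ with $\mathbf R^{n-1}$ through the other coordinates. Define the jump of $f$ across $H$ by
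$$f_H(\mathbf c)=\lim_{\varepsilon\downarrow0}\big(f(\mathbf c-\varepsilon\mathbf a_H)-f(\mathbf c+\varepsilon\mathbf a_H)\big),\qquad\mathbf c\in H.$$
Then
$$\int_{\mathbf R^n}f=\frac1n\sum_Hb_H\int_{\mathbf R^{n-1}}f_H.\tag{3}$$
Indeed, both sides are linear in $f$ and depend only on its values in the open cells cut out by the hyperplanes. So it suffices to consider the indicator of one bounded cell. For this function, (3) expresses the volume of a polytope as the signed sum of the pyramids with apex $\mathbf 0$ over its facets. The factor $1/\|\mathbf a_H\|_2$ in the height cancels the factor $\|\mathbf a_H\|_2$ in the area of the base.

For small $\varepsilon$, the sign of $\ell_s(\mathbf c\pm\varepsilon\mathbf a_H)$ is that of $\ell_s(\mathbf c)$ if this is non-zero, and that of $\pm\nabla\ell_s\cdot\mathbf a_H$ otherwise. Thus $f_H$ is a function of the signs of the restrictions $\ell_s|_H$, computable with two evaluations of $F$ and $O(t)$ further steps. It has bounded support. By induction, each of the at most $t$ terms of (3) takes $O(t^n)$ steps. Under the last hypothesis of the lemma, only $O(1)$ terms have $b_H\ne0$. $\square$

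Up to a common factor, each of the two expectations in Figure 1 is a sum of $\binom Nd$ such integrals, one for each $I$, with $n=d+1$. The affine functions are the $2d+2$ functions $c_i\pm1$ that describe the cube, and the functions $\mathbf c\cdot(1,(\mathbf x_s)_I)$ for the current pattern and the stored patterns. The latter vanish at the origin. There are at most $t$ of them, and in (c) at most $m_t+1$. This proves the run times in Theorem 2.

### 3.4 The logistic and the linear transfer function

The function $\lambda\mapsto\ln(1-p+pe^\lambda)$ has value 0 and slope $p$ at 0, and its second derivative is at most $1/4$. It is therefore at most $p\lambda+\lambda^2/8$. In (a) and (b) we have $R=2U$ and $\eta=2\alpha/U$, with $\alpha=1$ and $\alpha=1/3$ respectively. Since $p_t=(z_t+V)/R$, inequality (2) gives
$$\sum_t\Big(r_t(z_t^*-z_t)-\frac\alpha2r_t^2\Big)\le\frac{U^2K}\alpha.\tag{4}$$

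**Proof of (a).** The loss $L(y,\phi(z))$ is convex in $z$ with derivative $\phi(z)-y$. Hence
$$r_t(z_t^*-z_t)\ge L(y_t,\hat y_t)-L(y_t,\phi(z_t^*)).$$
Pinsker's inequality says that $2r_t^2\le L(y_t,\hat y_t)$. So (4) yields $\frac34L_A-L_{\rm opt}\le U^2K$. This is (a), with $8/3$ in place of 3. $\square$

**Proof of (b).** Let $r_t^*=y_t-z_t^*$. The summand in (4) equals
$$\tfrac56r_t^2-r_tr_t^*=\tfrac12r_t^2-\tfrac34(r_t^*)^2+\tfrac13\big(r_t-\tfrac32r_t^*\big)^2.$$
So $\frac12L_A-\frac34L_{\rm opt}\le3U^2K$, which is (b). $\square$

### 3.5 The threshold transfer function

**Proof of (c).** If $U<1+\delta$, every admitted network is constantly 0. In this case we always predict 0, which gives $L_A=L_{\rm opt}\le\frac{4U}\delta L_{\rm opt}$.

Now let $U\ge1+\delta$. We have $r_t\in\{-1,0,1\}$ and $\sum_tr_t^2=L_A$. If $r_t=1$ then $p_t<(1+V)/R$, and if $r_t=-1$ then $p_t\ge(1+V)/R$. As $\eta\le1$, in every trial
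$$\ln(1-p_t+p_te^{\eta r_t})\le p_t(e^{\eta r_t}-1)\le\frac{1+V}R(e^{\eta r_t}-1)\le\frac{1+V}R(\eta r_t+\eta^2r_t^2).$$
Substituting in (2) gives
$$\sum_tr_t(z_t^*-1)\le\frac\delta2L_A+\frac{RK}\eta.$$
When $A$ errs and the network does not, the summand on the left is at least $\delta$. When both err, it is at least $-U-1\ge\delta-2U$. The left side is therefore at least $\delta L_A-2UL_{\rm opt}$. Since $R\le2U$,
$$L_A\le\frac{4U}\delta L_{\rm opt}+\frac{8(1+V)UK}{\delta^2}.$$
This is (c), and the proof of Theorem 2 is complete. $\square$

## 4 Negative weights at a threshold output node

For arbitrary signs, [AKMW96] claims the bound
$$L_A\le\frac{4U}\delta L_{\rm opt}+\frac{64d^2U}{\delta^2}\ln(16dNP)\tag{5}$$
together with a polynomial run time. We do not prove this combination. We show that the argument given for it fails, that it is false under a published hardness assumption, and that (5) alone is true.

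### 4.1 The gap in the original argument

Section 3.5 of [AKMW96] rests on the assertion that Winnow with paired weights makes at most $8U\delta^{-2}\ln(2k)$ mistakes on examples labeled by a signed neuron with $k$ inputs, norm $U$ and separation $\delta$.

In its standard form, this algorithm predicts $[\sum_i\psi(s_i)x_i\ge1]$. Here $\psi(s)=a(e^{\eta s}-e^{-\eta s})$, and $s_i$ is the sum of $(y-\hat y)x_i$ over past trials. The usual initial weight is $a=U/(2k)$, which equals 1 in the following counterexample.

**Proposition 5** *Let $q$ be a positive integer and $n=6q+3$. Consider the neuron with $n$ weights $2$ followed by $n$ weights $-2$, so that $U=4n$ and $\delta=1$. For all $\eta>0$ and $0<a\le1$, Winnow makes at least $nq/3=\Omega(U^2)$ mistakes on some sequence labeled by this neuron.*

**Proof.** If $\eta<1/q$, then $\psi(s)<1$ for $s\le q/3$. So each of the first $n$ unit vectors can be presented at least $q/3$ times, with a mistake each time.

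If $\eta\ge1/q$, we force mistakes forever. Identify binary patterns with sets of inputs. We keep at least $2q+1$ of $s_1,\dots,s_n$ odd and at least $2q+1$ even. An initial mistake on $\{1,\dots,2q+1\}$ establishes this.

Sort these $n$ counters. Let $X_1$ index the lowest $q+1$ and $X_0$ the highest $q$. No value occurs more than $n-2q-1$ times, so for some integer $j$ the counters are at most $j$ on $X_1$ and at least $j+1$ on $X_0$. Moreover $q\psi(j+1)\ge(q+1)\psi(j)$. For $j\le0$ this follows from monotonicity and $\psi(j)\le0$, and for $j>0$ from $\psi(j+1)\ge e^\eta\psi(j)$.

Among the other $4q+2$ counters, choose a set $C$ such that flipping the parities in $C$ leaves exactly half of these counters odd. Let $B$ consist of $q+|C|$ inputs of weight $-2$. The pattern $X_1\cup C\cup B$ has label 1 and $X_0\cup C\cup B$ has label 0, yet Winnow's sum on the second is at least its sum on the first. It therefore errs on one of them. Presenting that one preserves the parity condition. $\square$

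### 4.2 Evidence that the gap cannot be closed

Let $\boldsymbol\sigma$ be uniform among the vectors in $\{-1,0,1\}^N$ with $k$ non-zero entries, and let $\mathbf v=(-1,\boldsymbol\sigma)/\sqrt{k+1}$. The sparse PCA assumption of Buhai, Ding and Tiegel [BDT24, Assumption 1.4] implies the following. For any $\theta=\theta(k)\in(0,1)$, no polynomial time test distinguishes the Gaussian $\mathcal N(0,\mathrm{Id})$ from the planted distribution $\mathcal N(0,\mathrm{Id}-\theta\mathbf v\mathbf v^{\top})$ with success probability $1-o(1)$ using $o(\min(N,k^{1.9}))$ samples.

**Proposition 6** *Under this assumption no polynomial time algorithm achieves (5) for arbitrary signs, even for $d=\delta=1$ and $L_{\rm opt}=0$.*

**Proof.** As in [BDT24, KKMR24], we try to predict one coordinate from the others. Take $N=k^2$, $\theta=1-k^{-2}$, $P=\lceil k^{0.7}\rceil$, and $m=\lceil k^{1.8}\rceil$ samples $(\xi_0,\boldsymbol\xi)$. Keep those with $|\xi_0|\ge1$. Set $y=[\xi_0>0]$, and form $\mathbf x$ by rounding each coordinate of $k^{0.6}\boldsymbol\xi$ to an adjacent integer, independently and without bias. All statements below hold with probability $1-o(1)$.

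Under either distribution, $\Omega(m)$ samples are kept and all patterns lie in $\mathbf Z_P^N$. Under $\mathcal N(0,\mathrm{Id})$ the labels are fair coins independent of the patterns, so any learner errs on more than a quarter of them.

Under the planted distribution, $\boldsymbol\sigma\cdot\boldsymbol\xi-\xi_0$ has variance $(k+1)/k^2$. Gaussian tail bounds and Hoeffding's inequality give, for all samples,
$$|\boldsymbol\sigma\cdot\boldsymbol\xi-\xi_0|\le\tfrac13,\qquad|\boldsymbol\sigma\cdot\mathbf x-k^{0.6}\boldsymbol\sigma\cdot\boldsymbol\xi|\le\tfrac13k^{0.6}.$$
Hence $y=[2\boldsymbol\sigma\cdot\mathbf x\ge1]$ on the kept samples. Since $x_i=\sum_{j=1}^P([x_i\ge j]-[x_i\le-j])$, this is a network with weights $\pm2$, $d=\delta=1$ and $U=4kP$. By (5) the learner makes $O(k^{1.7}\ln k)=o(m)$ mistakes. Counting mistakes thus distinguishes the two distributions. $\square$

### 4.3 The loss bound without the run time

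**Proposition 7** *For $U\ge\delta/4$ and arbitrary signs, (5) is achieved by an algorithm with unrestricted run time.*

**Proof.** As before we may assume $U\ge1+\delta$. The number $n$ of gates satisfies $3\le n\le e^K$ by Lemma 3.

In an admitted network, merge equal gates. Then delete the gates with $|u_j|<2\delta$ one at a time. This preserves the function, since no deletion can carry the sum across the gap $(1-\delta,1+\delta)$. At most $\min(n,U/(2\delta))$ gates remain. Rounding their weights toward zero to multiples of $\delta/n$ changes the sum by less than $\delta$, and so also preserves the function.

Splitting the weights into pieces of magnitude at most $\delta$, we write the sum as $\lfloor3U/(2\delta)\rfloor$ terms $(i\delta/n)g$ with integers $|i|\le n$. The admitted networks therefore compute $M$ different functions, where
$$\ln M\le\frac{3U}{2\delta}\ln\big(n(2n+1)\big)\le\frac{9UK}{2\delta}.$$
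Run Weighted Majority [LW94] on these functions, halving the weight of each function that errs. Every mistake of the vote removes at least a quarter of the total weight, so $2^{-L_{\rm opt}}\le M(3/4)^{L_A}$. Thus $L_A\le4L_{\rm opt}+18UK/\delta$, which implies (5). $\square$

## 5 Conclusion

Theorem 2 rests on two properties of a random gate. Every gate has probability at least $e^{-K}$, which gives inequality (2) and with it all three loss bounds. Expectations can be computed by the jump formula (3), which gives the run times. What remains open is the best dependence on the negative weight that a polynomial time algorithm can achieve for a threshold output node.
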